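# Truncated Cauchy Non-negative Matrix Factorization Without Bounded Data: Nearly Minimax Generalization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated Cauchy non-negative matrix factorization was designed for grossly corrupted data, yet its known generalization bound requires $\|v\|\le\alpha$. That bound has order $(\alpha/\gamma)^2\sqrt{mr\ln n/n}$, where $m$ is the dimension, $r\le m$ the rank, $n$ the sample size and $\gamma$ the scale of the loss. We remove the boundedness assumption. For any finite truncation level and any distribution on $\mathbb R_+^m$, the expected generalization error, divided by the largest possible loss, is $O\big(\sqrt{r^3/n}\,\ln^{3/2}(2+\min\{m/r,n/r^3\})\big)$. Under the original assumption we also obtain the dimension-free bound $O\big((\alpha/\gamma)^2\sqrt{r^3/n}\,\ln^2(2n)\big)$. For $m\ge72r$, every learning algorithm has worst-case normalized excess error $\Omega(\min\{1,\sqrt{r^3/n}\})$. In this range, empirical risk minimization is therefore minimax optimal over all distributions up to a logarithmic factor, and up to a constant when $m/r$ is bounded.

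## 1 Introduction

Non-negative matrix factorization (NMF, [1]) represents observations in $\mathbb R_+^m$ as non-negative combinations of $r$ non-negative basis vectors. With the squared loss, a few corrupted entries can determine the basis. Guan *et al.* [2] introduced Truncated CauchyNMF, whose entrywise loss grows logarithmically and then becomes constant.

Several authors have studied how well a learned basis reconstructs new data. Maurer and Pontil [3] proved dimension-free bounds for the squared loss on a ball. Gribonval *et al.* [4] and Liu *et al.* [5] obtained bounds governed by the number $mr$ of parameters, for bounded or light-tailed data. For Truncated CauchyNMF, Theorem 1 of [2] gives a bound of order $(\alpha/\gamma)^2\sqrt{mr\ln n/n}$ when $\|v\|\le\alpha$. This guarantee deteriorates with the magnitude of the outliers and does not apply to Cauchy noise.

In this paper, we show that the magnitude of the data need not enter the bound. Measured on the scale of the loss, the error is at most $\sqrt{r^3/n}$ up to logarithms, in every dimension. The cubic dependence on the rank is necessary. When $m=72r$, the basis has only $O(r^2)$ entries, but every learner needs $\Omega(r^3)$ observations in the worst case.

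We make three contributions:

1. We prove generalization bounds that need no tail assumption when the truncation level is finite. For the untruncated Cauchy loss, a third logarithmic moment suffices.
2. Under the assumption of [2], we prove a dimension-free bound, and we remove the sample size from the logarithm in the dimension-dependent bound.
3. For $m\ge72r$, we prove a lower bound for all learners. It matches the distribution-free upper bound up to logarithms, and up to constants for finite truncation and bounded $m/r$.

Section 2 states the main results. Section 3 gives the entropy estimates behind the upper bounds. Section 4 discusses related work, and Section 5 concludes. Complete proofs follow the references as supplementary material.

## 2 Truncated Cauchy Non-negative Matrix Factorization

Fix $\gamma>0$, $\sigma\in(0,\infty]$ and integers $1\le r\le m$. Put
$$g(x)=\ln(1+\min\{x,\sigma\}),\qquad B=\ln(1+\sigma),$$
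$$\ell(x)=g(x^2/\gamma^2),\qquad L(v)=\sum_{j=1}^m\ell(v_j).$$
The case $\sigma=\infty$ is CauchyNMF. For $W\in\mathbb R_+^{m\times r}$, the reconstruction error of $v\in\mathbb R_+^m$ is
$$f_W(v)=\min_{h\in\mathbb R_+^r}L(v-Wh).$$
It depends only on the cone generated by $W$, so the column normalization of [2] is immaterial. Taking $h=0$ gives
$$0\le f_W(v)\le L(v)\le\min\{mB,\|v\|^2/\gamma^2\}.$$
Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

The analysis in [2] relies on its Lemma 1, which bounds the optimal $h$ in terms of $\alpha,\gamma,\sigma$. That statement does not hold in general. Take $\sigma<\infty$, $a=2\gamma\sqrt\sigma$, $v=(0,a,a)^T$, and a single unit column proportional to $(1,\epsilon,\epsilon)^T$. Fitting the last two entries costs at most $B$, whereas any $h\le a/(2\epsilon)$ costs at least $2B$. The optimal $h$ therefore diverges as $\epsilon\to0$. We use the following substitute.

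**Lemma 1.** *Let $v_1,\dots,v_n\in\mathbb R_+^m$ satisfy $L(v_i)\le A$. The columns of any $W\ge0$ can be multiplied by non-negative numbers, without changing any $f_W(v_i)$, so that the minima are attained at points $h_i\in[0,1]^r$ and*
$$L(Wh_i)\le4A,\qquad L(W_{\cdot k})\le4A\qquad\text{for all }i,k.$$

### 2.1 Generalization Ability

Let $v_1,\dots,v_n$ be independent with a common law $\rho$ on $\mathbb R_+^m$. Define
$$R(f_W)=\mathbb Ef_W(v),\qquad R_n(f_W)=\frac1n\sum_if_W(v_i),$$
$$G_n=\sup_{W\ge0}|R(f_W)-R_n(f_W)|.$$
If $W_n$ minimizes $R_n$ to within $\epsilon$, then $R(f_{W_n})-\inf_WR(f_W)\le2G_n+\epsilon$. We measure the size of the data by
$$\Lambda=\int_0^\infty\sqrt{\rho\{L(v)>t\}}\,dt.$$

**Theorem 1.** *Let $1\le r\le m$ and $n\ge1$.*

*(a) For every $\sigma\in(0,\infty]$ and every $\rho$ with $\Lambda<\infty$,*
$$\mathbb EG_n\le C\Lambda\sqrt{\frac{r^3}n}\,\ln^2(2\min\{m,n\}).$$

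*(b) For $\sigma<\infty$ and every $\rho$,*
$$\mathbb EG_n\le CmB\sqrt{\frac{r^3}n}\,\ln^{3/2}\Big(2+\min\Big\{\frac mr,\frac n{r^3}\Big\}\Big).$$

*(c) If $\sigma<\infty$ and $\|v\|\le\alpha$ almost surely, then*
$$\mathbb EG_n\le C\frac{\alpha^2}{\gamma^2}\sqrt{\frac{mr\ln(2m+B)}n}.$$

*Moreover, if $L(v)\le A$ almost surely and $0<\delta<1$, then $G_n\le\mathbb EG_n+A\sqrt{\ln(1/\delta)/(2n)}$ with probability at least $1-\delta$.*

***Remark 1.*** If $\|v\|\le\alpha$, then $\Lambda\le\min\{mB,\alpha^2/\gamma^2\}$. Thus (a) is dimension-free in the setting of [2], and for finite $\sigma$ it stays bounded as $\alpha\to\infty$. Part (c) covers the regime in which the parameter count $mr$ is smaller than $r^3$. With the other parameters fixed, all three bounds have order $n^{-1/2}$.

***Remark 2.*** Markov's inequality gives $\Lambda\le3(\mathbb EL(v)^3)^{1/3}$. Hence (a) applies to CauchyNMF whenever $\mathbb E\ln^3(1+\|v\|)<\infty$. This includes data with Cauchy tails.

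### 2.2 Optimality Analysis

A *learner* is a measurable, possibly randomized, map from samples to matrices $\widehat W\in\mathbb R_+^{m\times r}$.

**Theorem 2.** *Let $r,n\ge1$, $m\ge72r$, $\gamma>0$ and $\sigma\in(0,\infty]$. There is $A\in(0,\infty)$, equal to $mB$ when $\sigma<\infty$, with the following property. For every learner, some compactly supported $\rho$ with $L(v)\le A$ almost surely satisfies*
$$\mathbb ER(f_{\widehat W})-\inf_{W\ge0}R(f_W)\ge cA\min\Big\{1,\sqrt{\frac{r^3}n}\Big\}.$$

Applying Theorem 2 to an approximate empirical minimizer gives the same lower bound for $\mathbb EG_n$. Together with Theorem 1(b), this yields the following.

**Corollary 1.** *Let $\sigma<\infty$ and $m\ge72r$, and take the worst case over all distributions on $\mathbb R_+^m$.*

*(i) If $m\le Kr$, the minimax excess error and the worst-case value of $\mathbb EG_n$ both have order $mB\min\{1,\sqrt{r^3/n}\}$, with constants depending only on $K$.*

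*(ii) For $0<\epsilon\le c$, the sample size needed for expected excess error $\epsilon mB$ lies between $cr^3/\epsilon^2$ and $Cr^3\ln^3(1/\epsilon)/\epsilon^2$.*

*The upper bounds are attained by minimizing $R_n$ to within $mB/n$.*

***Remark 3.*** The hard instance stores $\Omega(r)$ bits in each of $\Omega(r^2)$ parameters of $W$. Non-negativity lets an observation select one parameter and one of its bits, and the minimization over $h$ decodes that bit. Additional calibration observations make it unprofitable for a learner to depart from this structure.

***Remark 4.*** The hard distributions have very large $\|v\|/\gamma$. Theorem 2 shows that the power of $r$ in (a) and (b) is optimal. It does not show optimality when the prefactor is $\alpha^2/\gamma^2$.

## 3 Entropy Bounds for Truncated CauchyNMF

Fix a sample with $L(v_i)\le A$. Let $\mathcal M(\epsilon)$ be the largest number of vectors $(f_W(v_i))_{i\le n}$ whose pairwise root-mean-square distances exceed $\epsilon A$.

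**Theorem 3.** *Let $1\le r\le m$ and $0<\epsilon\le1$.*

*(i) $\ln\mathcal M(\epsilon)\le Cmr^2\ln(2m/\epsilon)$.*

*(ii) If $A=mB<\infty$, then*
$$\ln\mathcal M(\epsilon)\le C\min\Big\{mr^2\ln\frac{2m}{r\epsilon},\ \frac{r^3}{\epsilon^2}\ln\frac2\epsilon\Big\}.$$

*(iii) If $\sigma<\infty$, $\|v_i\|\le\alpha$ and $A=\alpha^2/\gamma^2$, then $\ln\mathcal M(\epsilon)\le Cmr\ln((2m+B)/\epsilon)$.*

*(iv) $\ln\mathcal M(\epsilon)\le Cr^3\epsilon^{-2}\ln^2(2r/\epsilon)$.*

Part (iv) is the main estimate. Up to logarithms, we replace $W$ by $r^2/\epsilon^2$ sampled rows. Most entries of these rows can be rounded to logarithmically many bits. Only $r^2/\epsilon^2$ entries are too large to round, and a sign-pattern count charges about $r$ bits to each. Both kinds of entries thus contribute about $r^3/\epsilon^2$.

## 4 Related Work

### 4.1 Generalization Bounds for NMF

The closest result is Theorem 1 of [2]. For squared-loss NMF on the unit ball, Maurer and Pontil [3] obtained order $(r^{3/2}+r\sqrt{\ln(2nr)})/\sqrt n$. Their proof uses bounded codes and the inner-product form of the loss, and neither is available here. The covering arguments in [4], [5] use Lipschitz dependence on the basis. The example in Section 2 shows that $f_W(v)$ need not even be continuous in $W$.

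### 4.2 Sign Patterns and Bit Extraction

Counting sign patterns of polynomials is a standard way to bound capacity [6]. Kupavskii [7] applied it to determinants to bound the VC dimension of polytopes with few vertices, and Lemma 2 below follows this approach. Recent work [8] shows that polytopes with $2d$ vertices in $\mathbb R^d$ have VC dimension of order $d^3$. Le *et al.* [9] and Nguyen and Nguyen [10] proved pseudo-dimension bounds for losses defined by an inner optimization, including lower bounds by bit extraction.

These shattering results are the closest precedents for Theorem 2. Our setting additionally requires a gap proportional to the entire loss, and an argument that no basis can fit both of two competing observations. We obtain the gap from a sparse parity-check matrix, as in expander codes [11].

### 4.3 Row Sampling for Robust Losses

Sensitivity sampling is due to Langberg and Schulman [12]. Clarkson *et al.* [13] developed row sampling for Tukey regression, and Jambulapati *et al.* [14] treated general losses by multiscale weights. Our determinant potential is a variant of such Lewis-type weights, and our self-bounding estimate follows Rudelson [15]. These methods approximate one objective. Here we must count the approximations of all bases at once, with no bound on the entries or the dimension.

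## 5 Conclusion

With a finite truncation level, Truncated CauchyNMF generalizes under every distribution. For $m\ge72r$, its worst-case sample complexity at a small fixed relative accuracy is $\Theta(r^3)$. We have not determined whether the remaining logarithmic factor is necessary when both $m/r$ and $n/r^3$ are large. Our results treat $\gamma$ and $\sigma$ as fixed in advance, and they do not address the cost of finding an empirical minimizer.

# Supplementary Material

Notation introduced within a proof is local to that proof.

## A. Proof of Lemma 1 and a Counting Lemma

The minimum defining $f_W(v)$ exists. For each choice of truncated coordinates, the untruncated loss on the remaining coordinates is coercive, and it is minimized over a closed polyhedral cone.

On $(0,\infty)$, the function $\sqrt{\ell(x)}$ is non-decreasing and $\sqrt{\ell(x)}/x$ is non-increasing. Hence $\sqrt\ell$ is subadditive, and so is $\sqrt L$ by Minkowski's inequality.

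*Proof of Lemma 1.* Choose minimizers $h_i$. Since $L(v_i-Wh_i)\le L(v_i)\le A$, subadditivity gives $L(Wh_i)\le4A$. Multiply column $k$ by $\max_i(h_i)_k$ and rescale the coefficients accordingly. The new cone is contained in the old one and contains all the chosen reconstructions. Each new column is entrywise at most one of these reconstructions, which gives the last inequality. ∎

We use two classical facts.

* $K$ real polynomials of degree at most $d$ in $P$ variables have at most $(50d\max\{1,K/P\})^P$ sign patterns in $\{-,0,+\}^K$ [16, Section 6.2].
* If vectors $a_1,\dots,a_M$ span $\mathbb R^d$, the signs of their $d\times d$ determinants determine the set $\{(\operatorname{sign}\langle a_l,x\rangle)_l:x\in\mathbb R^d\}$ [17, Chapter 3].

**Lemma 2.** *Consider $n$ families of at most $M$ affine functions of $h\in\mathbb R^r$, with coefficients affine in $z\in\mathbb R^P$. Let the* type *of $z$ record, for each family, the set of sign vectors attained as $h$ varies. The logarithm of the number of types is at most*
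$$CPr\ln(2+M/r)+P\ln(1+n/P).$$

*Proof.* Append $1,h_1,\dots,h_r$ to each family. By the second fact, the type is determined by the signs of at most $n\binom{M+r+1}{r+1}$ determinants. Each has degree at most $r+1$ in $z$. Apply the first fact. ∎

## B. Proof of Theorem 3

We begin with two reductions. First, replacing $\ell$ by $\min\{\ell,A\}$ changes no $f_W(v_i)$, because these values are at most $A$. We may therefore assume $B\le A$, and in particular $\sigma<\infty$.

Second, consider $M\ge2$ vectors in $[0,A]^n$ that are $\epsilon A$-separated. By Hoeffding's inequality and a union bound, they remain $\epsilon A/2$-separated on some subsample, with repetitions, of size at most $C\epsilon^{-4}\ln M$. This is Dudley's extraction argument. At the price of halving $\epsilon$, we may assume
$$n\le C\epsilon^{-4}\ln M,\tag{1}$$
where $M$ is the size of the packing to be bounded.

### B.1 Parts (i) and (ii)

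Round $\ell$ down to multiples of $\epsilon A/m$. This decreases each $f_W(v_i)$ by at most $\epsilon A$. The rounded objective and the constraint $h\ge0$ are determined by the signs of at most $r+2m^2B/(\epsilon A)$ affine functions. Matrices of the same type have the same rounded minima, so Lemma 2 with $P=mr$ gives
$$\ln M\le Cmr^2\ln\Big(2+\frac{m^2B}{r\epsilon A}\Big)+mr\ln\Big(1+\frac n{mr}\Big).$$
For $a\ge1$ and $x\ge0$ we have $\ln(1+ax)\le\ln(2a)+x/2$. By (1), the last term is thus at most $Cmr\ln(2/\epsilon)+\frac12\ln M$. This proves (i) and the first bound in (ii).

For the second bound, sample a list $S$ of $s=\lceil Cr/\epsilon^2\rceil$ rows uniformly with replacement. For fixed $W,v,t$, the sets $\{j:\ell((v-Wh)_j)>t\}$ are traces of unions of two halfspaces in $\mathbb R^{r+1}$. They have VC dimension $O(r)$.

For a class of VC dimension $d$, the uniform deviation of $s$-sample frequencies has second moment at most $Cd/s$ [18, Sections 2.6 and 2.14]. Integrating over $t\in[0,B]$ gives
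$$\mathbb E\Big|\frac{f_W(v)}{mB}-\frac{f_{W_S}(v_S)}{sB}\Big|^2\le\frac{\epsilon^2}{32}.$$
By Markov's inequality, some $S$ approximates at least half of the packing to root-mean-square error $\epsilon/4$. These members form an $\epsilon/2$-packing for the problem with $s$ rows. Apply the first bound with $m=s$. ∎

### B.2 Part (iii)

Rescale so that $\gamma=1$. Since $B\le\alpha^2$, we have $\sqrt\sigma/\alpha\le e^{B/2}$. Put $t_l=(1+\epsilon)^l\epsilon\alpha/(r\sqrt m)$, and let $K$ be the first index with $t_K\ge\alpha+\sqrt\sigma$. Then $K\le C\epsilon^{-1}(B+\ln(2m/\epsilon))$.

For $u=Wh$, form $\tilde u$ by rounding every product $W_{jk}h_k$ down to $\{0,t_0,\dots,t_K\}$. If a product in row $j$ reaches $t_K$, both $u_j$ and $\tilde u_j$ incur loss $B$. Otherwise $0\le u_j-\tilde u_j\le\epsilon\tilde u_j+\epsilon\alpha/\sqrt m$. In that case each of $|v_j-u_j|$ and $|v_j-\tilde u_j|$ is at most $1+\epsilon$ times the other, plus $\epsilon(v_j+\alpha/\sqrt m)$. The properties of $\sqrt\ell$ in Section A give
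$$\sqrt{L(v-u)}\le(1+\epsilon)\sqrt{L(v-\tilde u)}+2\epsilon\alpha,$$
and the same with $u$ and $\tilde u$ interchanged. The two minima therefore differ by at most $C\epsilon\alpha^2$.

The set of possible $\tilde u$ is determined by the signs of the linear forms $W_{jk}$ and $t_lW_{j'k}-t_{l'}W_{jk}$. Indeed, these fix the order in which thresholds are crossed as each $h_k$ increases. There are at most $(Cm(K+1)^2)^{mr}$ sign patterns. Rescaling $\epsilon$ proves (iii). ∎

### B.3 Part (iv)

We may assume $\epsilon\le1/10$.

**Step 1: splitting the loss into layers.** Rescaling the data and the loss, assume
$$\ell(x)=\mu^{-1}\ln(1+\mu\min\{x^2,x_0^2\}),\qquad\mu=\min\{1,\sigma\},\quad x_0=\sqrt{\sigma/\mu}\ge1.$$
On $(0,x_0)$, we have $\min\{x,1/x\}\le\ell'(x)\le2\min\{x,1/x\}$. Write $\bar x=\min\{|x|,1\}$ and $a_*=\lceil\log_2x_0\rceil$. Define
$$\psi_0(x)=\ell(\bar x),\qquad\psi_a(x)=\ell(2^a\max\{\bar x,\tfrac12\})-\ell(2^{a-1})\quad(1\le a\le a_*).$$
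Then $\ell(x)=\sum_a\psi_a(2^{-a}x)$. Each $\psi_a$ is even, vanishes at zero, is constant outside $[-1,1]$, and has $|\psi_a'(x)|\le8|x|$ almost everywhere. Consequently
$$|\psi_a(x+y)-\psi_a(x)|\le8\bar y(\bar x+\bar y).\tag{2}$$

We also have $\sum_a\min\{1,4^{-a}x^2\}\le11\ell(x)$. On $(0,x_0)$, the derivative of the left side is at most $\frac83\min\{x,1/x\}$. Beyond $x_0$, the left side grows by a factor of at most four, since every term is already at least $1/4$.

Replace each row of the data and of $W$ by its $a_*+1$ multiples by $2^{-a}$. From now on, $j$ indexes these new rows, $\psi_j$ is the corresponding layer, $w_j^T$ is row $j$ of $W$, and $v_{ij}$ is entry $j$ of $v_i$. Put $Q(u)=\sum_j\bar u_j^2$ and $\Gamma=44A$. With $W$ normalized by Lemma 1,
$$Q(v_i),\ Q(Wh_i),\ Q(W_{\cdot k})\le\Gamma.$$
Let $\mathcal H=\{h\in[0,1]^r:Q(Wh)\le4\Gamma\}$. This set contains every $h_i$ and every coordinate vector. We write $u=Wh$.

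**Step 2: bounding the sensitivities.** The function
$$\sum_j\ln(1+w_j^TXw_j)+\frac{4\Gamma}r\operatorname{tr}X-8\Gamma\ln\det X$$
has a minimizer among positive definite matrices $X$. With $\tau_j=w_j^TXw_j$, stationarity reads
$$\sum_j\frac{w_jw_j^T}{1+\tau_j}+\frac{4\Gamma}rI=8\Gamma X^{-1}.$$
Multiplying by $X$ and taking traces gives $\sum_j\tau_j/(1+\tau_j)\le8r\Gamma$.

For $h\in\mathcal H$, put $T=h^TX^{-1}h$. Cauchy–Schwarz gives $u_j^2\le T\tau_j$, so
$$8\Gamma T\le\sum_j\min\{u_j^2,T\}+4\Gamma\le4\Gamma\max\{1,T\}+4\Gamma.$$
Thus $T\le1$, and $\sum_j\max_{\mathcal H}\bar u_j^2\le\sum_j\min\{1,\tau_j\}\le16r\Gamma$.

Put $q_j=\frac1n\sum_i\bar v_{ij}^2$, so that $\sum_jq_j\le\Gamma$. Let $s_j$ be $\max\{\sqrt{q_j},\max_{\mathcal H}\bar u_j\}$ rounded up to an integer power of two. Rows for which this maximum vanishes are identically zero and are discarded. Then
$$s_j\le1,\qquad\sum_js_j^2\le68r\Gamma.\tag{3}$$

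**Step 3: sampling rows.** Call row $j$ *tied* if $s_j^2\le rq_j/\epsilon^2$, and *loose* otherwise. Put $v'_{ij}=v_{ij}$ on tied rows and $v'_{ij}=0$ on loose rows. For a large constant $C_1$, let
$$\Pi=2nr/\epsilon,\qquad\nu=\lceil C_1r\epsilon^{-2}\ln\Pi\rceil,\qquad p_j=\min\{1,\nu s_j^2/\Gamma\},$$
$$\omega_j=s_j^2/p_j=\max\{s_j^2,\Gamma/\nu\}\le68r\Gamma.$$
Draw independent uniform variables $\zeta_j\in[0,1]$, *the same for all $W$*, and put $S=\{j:\zeta_j\le p_j\}$. Define
$$\chi_{0j}(x)=\frac{\min\{1,s_j^2x^2\}}{p_j},\qquad\chi_{ij}(x)=\frac{\psi_j(v'_{ij}-s_jx)-\psi_j(v'_{ij})}{p_j}\quad(i\ge1),$$
$$F_i(h)=\sum_{j\in S}\chi_{ij}(u_j/s_j)\qquad(0\le i\le n).$$

For $h\in[0,1]^r$, the argument $u_j/s_j$ lies in $X_j$, where $X_j=[0,r]$ if $s_j<1$ and $X_j=[0,\infty)$ otherwise. Using $\bar v_{ij}\le\sqrt n\,s_j$ and the derivative bound on $\psi_j$, we get
$$\text{the Lipschitz constant and total variation of }\chi_{ij}\text{ on }X_j\text{ are at most }16nr^2\omega_j.\tag{4}$$

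We have $\mathbb EF_0(h)=Q(Wh)$. For $i\ge1$, (2) and Cauchy–Schwarz give
$$Y_i:=\sup_{\mathcal H}|L(v_i)+\mathbb EF_i(h)-L(v_i-Wh)|\le C\Big(\Gamma\sum_{j\text{ loose}}\bar v_{ij}^2\Big)^{1/2}.$$
By (3), $\frac1n\sum_iY_i^2\le C\epsilon^2\Gamma^2$.

We claim that $Z_i=\sup_{\mathcal H}|F_i-\mathbb EF_i|$ satisfies
$$\mathbb EZ_i^2\le\epsilon^2\Gamma^2\qquad(0\le i\le n).\tag{5}$$
Only rows with $p_j<1$ contribute, and for these $\omega_j=\Gamma/\nu$. By symmetrization, it suffices to bound the second moment of the supremum of the corresponding Rademacher sum over $S$. With $v_0=0$, (2) bounds the sum of its squared coefficients by
$$\frac{128\Gamma}\nu\sum_{j\in S}\frac{\bar u_j^2+\bar v_{ij}^2}{p_j}.$$
The expected supremum of this expression over $\mathcal H$ is at most $128(\Gamma/\nu)(5\Gamma+\mathbb EZ_0)$.

Put $N=680r\nu$, so that $N\ge10\,\mathbb E|S|$. Suppose $|S|\le N$. By (4), each relevant $X_j$ can be cut into $16nr^2N$ intervals on which $\chi_{ij}$ varies by at most $\Gamma/(\nu N)$. The resulting hyperplanes divide $\mathcal H$ into at most $(Cnr^2N^2)^r$ classes. Within a class, the Rademacher sum varies by at most $\Gamma/\nu$. Apply the sub-Gaussian maximal inequality to one point of each class.

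If $|S|>N$, the sum is at most $16nr^2|S|\Gamma/\nu$. Chernoff's bound gives $\Pr(|S|\ge x)\le2^{-x}$ for $x\ge N$, so these outcomes contribute at most $C\Gamma^2/\nu^2$. Altogether, for large $C_1$,
$$\mathbb EZ_i^2\le\frac{Cr\ln(2nr\nu)}\nu\,\Gamma(\Gamma+\mathbb EZ_0)\le\frac{\epsilon^2}2\Gamma(\Gamma+\mathbb EZ_0).$$
The case $i=0$ gives $\mathbb EZ_0\le\Gamma$, and (5) follows.

Call an entry of $W$ *large* if it exceeds one. Each column has at most $\Gamma$ large entries, and $p_j\le\nu/\Gamma$. By Markov's inequality, each of the following fails with probability at most $1/10$:

* $Z_0\le\Gamma$;
* $\frac1n\sum_{i\ge1}Z_i^2\le10\epsilon^2\Gamma^2$;
* $|S|\le N$;
* the rows in $S$ contain at most $10r\nu$ large entries;
* the *pool* $\{j:\zeta_j\le r\nu q_j/(\epsilon^2\Gamma)\}$ has at most $10r\nu/\epsilon^2$ elements.

The pool does not depend on $W$, and it contains every sampled tied row. Given a packing, fix $\zeta$ so that at least half of its members satisfy all five conditions, and discard the other members.

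**Step 4: counting.** Let $\delta=\Pi^{-C_2}$ for a large constant $C_2$. The *signature* of $W$ is a list with one item per sampled row, containing the following data.

1. For a tied row, record its index in the pool and $s_j$. There are $O(\ln\Pi)$ possible values of $s_j$ for each index. These data determine all $\chi_{ij}$.
2. For a loose row, record $\omega_j$, $X_j$, and the functions $\chi_{ij}/\omega_j$ to uniform accuracy $\delta$.
3. For every row, record the positions of the large entries. Each other entry satisfies $W_{jk}\le s_j$; record $W_{jk}/s_j$ rounded down to a multiple of $\delta$.

Item 2 has at most $\Pi^C$ possibilities. To see this, note that $\omega_j$ takes $O(\ln\Pi)$ values, and that the two functions involved are $\psi_a(s_jx)/s_j^2$ and $\min\{s_j^{-2},x^2\}$. If $s_j\le\delta/(2r^2)$, each is within $\delta$ of $0$ or $x^2$ on $[0,r]$. Otherwise $s_j$ has $O(\ln\Pi)$ possible values. Only $O(\ln\Pi)$ layers then need to be distinguished, because
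$$|\psi_a(x)-2\ln\max\{1,2\bar x\}|\le4^{1-a}\qquad(1\le a<a_*).$$
Hence there are at most $\exp(Cr^2\nu\ln\Pi)$ signatures.

Fix a signature and the functions $\chi_{ij}$ of one member having it. For each $i,j$, cut $X_j$ into $\lceil1/\delta\rceil$ intervals on which $\chi_{ij}$ varies by at most $16nr^2\omega_j\delta$. Let $\hat x_j(h)$ be $u_j/s_j$ computed with the rounded small entries and the exact large entries. On $[0,1]^r$, it lies in $X_j$ and differs from $u_j/s_j$ by at most $r\delta$.

For each $i\ge1$, consider the affine functions comparing the $\hat x_j(h)$ with the cuts for $\chi_{ij}$ and $\chi_{0j}$, together with the constraints of $[0,1]^r$. Their only unspecified coefficients are the at most $10r\nu$ large entries. By Lemma 2, there are at most $\exp(Cr^2\nu\ln\Pi)$ types.

Suppose $W$ and $W'$ have the same signature and type, and mark the quantities belonging to $W'$ with primes. For each $i\ge1$, some $h'\in[0,1]^r$ has the same sign vector for $W'$ as $h_i$ has for $W$. By (4) and the choice of $C_2$,
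$$|F'_l(h')-F_l(h_i)|\le CNnr^4\delta\Gamma\le\epsilon\Gamma\qquad(l=0,i).$$
In particular, $F'_0(h')<3\Gamma$. This forces $h'\in\mathcal H'$. Otherwise some $th'$ with $t<1$ would satisfy $Q(tW'h')=4\Gamma$, and then $F'_0(h')\ge F'_0(th')\ge3\Gamma$. It follows that
$$f_{W'}(v_i)\le f_W(v_i)+Y_i+Z_i+Y'_i+Z'_i+\epsilon\Gamma.$$
By symmetry, the two loss vectors are within $C\epsilon A$ in root-mean-square distance.

After rescaling $\epsilon$, we obtain $\ln M\le Cr^3\epsilon^{-2}\ln^2(2nr/\epsilon)$. Substituting (1) and solving for $\ln M$ proves (iv). ∎

## C. Proof of Theorem 1

For independent random signs $\varepsilon_i$, symmetrization gives $\mathbb EG_n\le\frac2n\mathbb E\sup_W|\sum_i\varepsilon_if_W(v_i)|$. For a fixed sample with $L(v_i)\le A$ and any $\epsilon_0\in[0,1]$, Dudley's inequality [18] gives
$$\mathbb E_\varepsilon\sup_W\Big|\sum_i\varepsilon_if_W(v_i)\Big|\le CA\Big(n\epsilon_0+\sqrt n\int_{\epsilon_0}^1\sqrt{\ln(2\mathcal M(\epsilon))}\,d\epsilon\Big).\tag{6}$$

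*Part (c).* Use Theorem 3(iii) with $\epsilon_0=0$.

*Part (b).* The case $n\le r^3$ is trivial. Otherwise, the second bound of Theorem 3(ii) with $\epsilon_0=\sqrt{r^3/n}$ gives the factor $\ln^{3/2}(2n/r^3)$. Alternatively, take $\epsilon_0=0$, use the first bound below $r/m$, and use the second above it. The two integrals are at most $Cr^{3/2}$ and $Cr^{3/2}\ln^{3/2}(2m/r)$.

*Part (a).* Take $\epsilon_0=0$, and use Theorem 3(i) below $1/m$ and Theorem 3(iv) above it. Alternatively, take $\epsilon_0=1/n$ and use only (iv), the case $r>n$ being trivial. These two choices bound the left side of (6) by
$$CA\sqrt{nr^3}\,\ln^2(2\min\{m,n\}).$$
Apply this separately to the subsamples $\{i:2^{l-1}<L(v_i)\le2^l\}$, $l\in\mathbb Z$, of sizes $n_l$. Observations with $L(v_i)=0$ contribute nothing. The result follows from
$$\sum_l2^l\,\mathbb E\sqrt{n_l}\le\sqrt n\sum_l2^l\sqrt{\rho\{L>2^{l-1}\}}\le4\sqrt n\,\Lambda.$$

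Finally, if $L\le A$, changing one observation changes $G_n$ by at most $A/n$. The bounded differences inequality gives the last assertion. ∎

## D. Proof of Theorem 2

### D.1 A Code over the Reals

**Lemma 3.** *Let $k\ge4\cdot10^6$ and $\Delta=\lfloor k/(4\cdot10^6)\rfloor$. There are a non-negative matrix $P$ with $k$ columns and at most $k$ rows, a vector $s\ge0$, a set $J\subseteq\{1,\dots,k\}$ with $|J|\ge k/10$, and $\pi\in\mathbb R_+^k$ with $\|\pi\|_1\le1$, such that:*

*(1) every binary pattern on $J$ extends to some $x\in\{0,1\}^k$ with $Px=s$;*

*(2) if $Px=0$, $\langle\pi,x\rangle=0$, and all but at most $4\Delta$ entries of $x\in\mathbb R^k$ belong to $\{-1,0,1\}$, then $x=0$.*

*Proof.* Give $P$ exactly $p=\lceil k/32\rceil$ rows. Let each column be the sum of four independent, uniformly chosen coordinate vectors.

In a minimal dependent set of $u$ columns, every occupied row meets at least two columns. The $4u$ draws therefore occupy at most $2u$ rows. For $u\le4\Delta$, the probability that such a set exists is at most
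$$\binom ku\binom p{2u}\Big(\frac{2u}p\Big)^{4u}\le\Big(\frac{4096e^3u}k\Big)^u\le4^{-u}.$$
We can thus fix $P$ so that any $4\Delta$ columns are independent.

The row sums of $P$ total $4k$. Hence $Px$ takes at most $(1+4k/p)^p\le2^{k/2}$ values on $\{0,1\}^k$, and some value $s$ has at least $2^{k/2}$ preimages. This exceeds $\sum_{i\le k/10}\binom ki$, so the Sauer–Shelah lemma gives (1).

A vector in $\ker P$ is determined by any $k-4\Delta$ of its entries. Only finitely many kernel vectors therefore satisfy the last hypothesis of (2). Choose $\pi$ orthogonal to none of the non-zero ones. ∎

### D.2 The Hard Distributions

Until Section D.6, assume that $k=\lfloor(r-2)/7\rfloor\ge4\cdot10^6$. Put $d=3k+1$ and $k'=r-2d\ge k$. Write vectors in $\mathbb R^r$ as
$$h=(z,w,w')\in\mathbb R^{k'}\times\mathbb R^d\times\mathbb R^d,\qquad w=(x,p,\xi)\in\mathbb R^k\times\mathbb R^{2k}\times\mathbb R,$$
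and similarly $w'=(x',p',\xi')$. Define
$$\Phi w=p+(\langle\pi,x\rangle\mathbf 1_k,\ x+\xi\mathbf 1_k)\in\mathbb R^{2k}.$$
For a vector $y$ of length at most $r$, let $V_N(y)=(\sum_ly_li^{l-1})_{i=1}^N$. This map has positive coefficients, and any $r$ outputs determine $y$.

A *query* is a triple $q=(a,j,b)$ with $1\le a\le k'$, $1\le j\le k$ and $b\in J$. There are $D=k'k|J|\ge cr^3$ queries. Writing $e_l$ for coordinate vectors, put
$$o=2\cdot\mathbf 1_{2k}-e_j-e_{k+b},\qquad y=(\mathbf 1_k,\ 2(o-\mathbf 1_{2k}),\ 1).$$
For $\lambda\ge1$ and $\beta\in\{0,1\}$, define a non-negative matrix $W_0$ and observations $v_{q,\beta}$ by five blocks of rows.

| Block | $W_0h$ | $v_{q,\beta}$ |
|---|---|---|
| $I_1$ | $V_{30r}(z,Px,w+w')$ | $V_{30r}(\lambda e_a,s,y)$ |
| $I_2$ | $V_{30r}(\Phi w)$ | $V_{30r}(o)$ |
| $I_3$ | $(V_{5r}(w),V_{5r}(w'),w,w')$ | $K\mathbf 1$ |
| $I_4$ | $(x,x)$ | $(\mathbf 0_k,\mathbf 1_k)$ |
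| $I_5$ | $\xi\mathbf 1_\Delta$ | $\beta\mathbf 1_\Delta$ |

The number $K$ depends only on $r$ and is chosen in Section D.4. There are $m_0\le72r$ rows. With $b_0=|I_3|+k$, we have $b_0+\Delta\le12r$.

Below, constants in $O(\cdot)$ may depend on $r$ and on this fixed construction. They do not depend on $\lambda$ or on the learner's matrix.

Define two *calibration* observations
$$v^{(0)}=W_0h,\qquad v^{(1)}=\lambda W_0(z,0,0)+\zeta.$$
Here $\zeta$ is supported on $I_2$, and the coordinates of $h$, $z$ and $\zeta_{I_2}$ are independent and uniform on $[0,1]$.

Let $\kappa>0$ be a small universal constant, and put $\tau=\frac18\min\{1,\sqrt{D/n}\}$. For $\theta\in\{0,1\}^D$, the law $\rho_\theta$ produces $v^{(0)}$, $v^{(1)}$ and $v_{q,\beta}$ with probabilities $2(1-\kappa)/3$, $(1-\kappa)/3$ and $\kappa$. In the last case, $q$ is uniform and $\beta=\theta_q$ with probability $\frac12+\tau$.

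**A reference basis.** By Lemma 3(1), choose binary vectors $x^{a,j}$ with $Px^{a,j}=s$ and $x^{a,j}_b=1-\theta_{(a,j,b)}$ for all $b\in J$. Let $M\in[0,1]^{2k\times k'}$ have entries $M_{ja}=1-\langle\pi,x^{a,j}\rangle$ for $j\le k$, and zeros in its other rows. Obtain $W_\theta$ from $W_0$ by replacing block $I_2$ with $V_{30r}(\Phi w+Mz/\lambda)$.

For $q=(a,j,b)$, take
$$z=\lambda e_a,\qquad x=x^{a,j},\qquad\xi=\theta_q,$$
$$p=o-Me_a-(\langle\pi,x\rangle\mathbf 1,\ x+\xi\mathbf 1),\qquad w'=y-w.$$
Then $p_j=p_{k+b}=0$, and the other entries of $p$ lie in $[0,2]$. Thus $h\ge0$, and $W_\theta h$ agrees with $v_{q,\beta}$ on $I_1\cup I_2$. The residual has at most $b_0+\Delta\mathbf 1\{\beta\ne\theta_q\}$ non-zero entries, each $O(1)$.

Using the coefficients that generated them, $W_\theta$ also reconstructs the calibration observations. For $v^{(0)}$ the residual is $O(1/\lambda)$. For $v^{(1)}$ it is $O(1)$ and supported on $I_2$. Apart from the $O(1/\lambda)$ residuals, the expected number of non-zero residual entries is therefore at most
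$$\Psi=10r(1-\kappa)+\kappa b_0+\kappa\Delta(\tfrac12-\tau).\tag{7}$$

### D.3 Calibration Constrains Every Basis

Fix an arbitrary $W\in\mathbb R_+^{m_0\times r}$ with column space $\mathcal L$, and a small $\eta>0$. Say that $u$ *matches* $v$ in row $i$ if $|u_i-v_i|\le\eta^2$, and *misses* it otherwise. Let $\phi(v)$ be the least number of rows missed by a vector in the cone of $W$.

**Lemma 4.** *Let $v=Uh$, with $U$ fixed and $h$ uniform on a unit cube. There is a set $S$ of rows such that $\mathbb E\phi(v)\ge m_0-|S|-m_02^{m_0}\eta$, and every column of $U$ agrees on $S$ with a vector of $\mathcal L$ to within $2\eta$ in each entry.*

*Proof.* Choose a largest $S$ for which, with probability at least $\eta$, some vector of $\mathcal L$ matches $v$ throughout $S$. A union bound over larger sets proves the first assertion.

The set of $h$ for which this matching is possible is closed and convex, and has volume at least $\eta$. By Fubini's theorem, it contains a segment of length $\eta$ in each coordinate direction. Subtract the matching vectors at the endpoints and divide by $\eta$. ∎

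Apply Lemma 4 to $v^{(0)}$ and $v^{(1)}$, obtaining $S_0$ and $S_1$. Put
$$t_0=|S_0^c|,\qquad t_1=|(S_1\cup I_2)^c|,\qquad t=t_0+t_1.$$
Call the rows in $S_0\cap(S_1\cup I_2)$ *good*. At most $t$ rows are bad. Lemma 4 provides a matrix $\widetilde W$ with columns in $\mathcal L$, and vectors $u^{(a)}\in\mathcal L$, such that
$$\widetilde W=W_0+O(\eta)\ \text{ on }S_0,\qquad u^{(a)}=\lambda W_0(e_a,0,0)+O(\eta)\ \text{ on }S_1.\tag{8}$$

Suppose $t\le4r$. The good rows of $W_0$ in $I_1\cup I_3$ then have rank $r$. There are finitely many such submatrices. For small $\eta$, the corresponding rows of $\widetilde W$ therefore have a left inverse of norm $O(1)$. In particular, the columns of $\widetilde W$ form a basis of $\mathcal L$.

In this case $S_0\cap S_1\cap I_2$ is empty. For a row $i$ in this set, Lemma 4 would give a vector $\widetilde Wh$ equal to $1+O(\eta)$ in row $i$ and to $O(\eta)$ on the good rows outside $I_2$. The second property forces $h=O(\eta)$, contradicting the first. Hence $|S_1\cap I_2|\le t_0$.

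Now suppose $t>4r$. The approximations in $\mathcal L$ to the coordinate vectors indexed by $S_1\cap I_2$ are independent for small $\eta$. Hence $|S_1\cap I_2|\le r<t/4$.

Since $m_0-|S_1|=30r+t_1-|S_1\cap I_2|$, both cases give
$$2\,\mathbb E\phi(v^{(0)})+\mathbb E\phi(v^{(1)})\ge30r+\tfrac34t-O(\eta).\tag{9}$$

### D.4 A Basis Cannot Fit Both Labels

Call $q=(a,j,b)$ *exceptional* if $t>\Delta$, or if one of the four rows of $I_3$ that display $p_j,p'_j,p_{k+b},p'_{k+b}$ is bad. Since $k\ge|J|\ge\Delta$, the fraction of exceptional queries is at most $t/\Delta$. Let $\hat\theta_q$ minimize $\phi(v_{q,\beta})$ over $\beta$, with ties resolved to zero.

**Lemma 5.** *For all sufficiently small $\eta$, uniformly in $W$ and $\lambda$, every non-exceptional query satisfies*
$$\phi(v_{q,\beta})\ge b_0-t+\Delta\mathbf 1\{\beta\ne\hat\theta_q\}.$$

*Proof.* Suppose that $u$ lies in the cone of $W$ and misses fewer than $b_0-t+\Delta$ rows of $v_{q,\beta}$. Fewer than $12r$ rows are then missed or bad. Write $u=u^{(a)}+\widetilde Wh$, and put $\eta_h=\eta(1+\|h\|)$. By (8), the good matched rows of $I_1$ give
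$$(z,Px,w+w')=(0,s,y)+O(\eta_h).\tag{10}$$

We first bound $h$. For at least $r$ indices $i$, both rows $V_{5r}(w)_i$ and $V_{5r}(w')_i$ are good. Since $u\ge0$, both values are at least $-O(\eta_h)$. By (10), their sum is $V_{5r}(y)_i+O(\eta_h)$. Inverting the Vandermonde system gives $\|h\|\le K_0+O(\eta_h)$, where $K_0$ depends only on $r$. Thus $\|h\|\le K_0+1$ for small $\eta$.

Choose $K$ to exceed by two every entry of $(W_0h)_{I_3}$ on this ball. Then $u$ misses every good row of $I_3$.

Each pair of good rows of $I_4$ displaying the same $x_l$ contributes at least one miss, because the two targets are $0$ and $1$. Together with $I_3$, this gives at least $b_0-t$ misses. Hence $\phi(v_{q,\beta})\ge b_0-t$ for both labels.

The assumed bound on the number of misses has two further consequences. Fewer than $\Delta$ good pairs in $I_4$ are missed twice. Also, some good row of $I_5$ is matched, since otherwise there would be at least $b_0+\Delta-t$ misses. Therefore:

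* all but at most $2\Delta$ entries of $x$ are within $O(\eta)$ of $\{0,1\}$;
* $\xi=\beta+O(\eta)$.

Finally, for $l\in\{j,k+b\}$, non-negativity of $u$ gives $p_l,p'_l\ge-O(\eta)$, while (10) gives $p_l+p'_l=O(\eta)$. Thus $p_j,p_{k+b}=O(\eta)$.

Suppose now that such vectors $u^0,u^1$ exist for both labels. Their difference is $\widetilde W(h^1-h^0)$, and it is $O(\eta)$ on at least $6r$ good rows of $I_2$. Hence $\Phi(w^1-w^0)=O(\eta)$. Put $x^*=x^1-x^0$. Coordinates $j$ and $k+b$ of this relation, together with (10), give
$$\langle\pi,x^*\rangle=O(\eta),\qquad x^*_b=-1+O(\eta),\qquad Px^*=O(\eta).$$
The vector $x^*$ is bounded, and all but at most $4\Delta$ of its entries are within $O(\eta)$ of $\{-1,0,1\}$. If this happened along a sequence $\eta\to0$, a limit point would contradict Lemma 3(2). So at least one label has $\phi\ge b_0-t+\Delta$. ∎

Averaging over queries, including the exceptional ones, gives
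$$\mathbb E\phi(v_{q,\beta})\ge b_0+\Delta\Pr(\beta\ne\hat\theta_q)-(1+12r/\Delta)t.$$
The ratio $r/\Delta$ is universally bounded. Choose $\kappa$ so that $(1-\kappa)/4\ge\kappa(1+12r/\Delta)$. The term in $t$ from (9) then absorbs the negative term above. With $d_H$ denoting Hamming distance, every $W$ satisfies
$$\mathbb E_{\rho_\theta}\phi(v)\ge\Psi+2\kappa\Delta\tau\,\frac{d_H(\hat\theta,\theta)}D-O(\eta).\tag{11}$$

### D.5 Testing and Rescaling

We use Assouad's method [19]. If $\theta$ and $\theta'$ differ in one coordinate, the Kullback–Leibler divergence between their $n$-sample laws is at most $16n\kappa\tau^2/D\le1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$. Thus, for uniform $\theta$, every estimator errs in each coordinate with probability at least $1/4$. Since $\hat\theta$ is a function of the learner's matrix, the middle term of (11) has expectation at least $\kappa\Delta\tau/2$.

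Now multiply all observations by $\gamma T$, and set $\lambda=T^2$. Each missed row costs at least $g(\eta^4T^2)$, so
$$\mathbb ER(f_{\widehat W})\ge g(\eta^4T^2)\big(\Psi+\kappa\Delta\tau/2-O(\eta)\big).$$
By (7), for some $K_1$ independent of $T$ and $\theta$,
$$R(f_{W_\theta})\le g(K_1T^2)\Psi+m_0\,g(K_1/T^2).$$
For every $a>0$, we have $g(aT^2)/g(T^2)\to1$ as $T\to\infty$, whether or not $\sigma$ is finite. First choose $\eta$ small and then $T$ large, both independently of the learner. Averaged over $\theta$,
$$\mathbb E\big[R(f_{\widehat W})-R(f_{W_\theta})\big]\ge cr\,g(T^2)\min\{1,\sqrt{r^3/n}\}.\tag{12}$$

### D.6 Small Ranks and General Dimensions

For the finitely many ranks excluded in Section D.2, take $m_0=r+1$ and $\tau=1/(8\sqrt n)$. Consider the two laws that give $e_1$ and $e_2$ the probabilities $(1-2\tau)/(r+1)$ and $(1+2\tau)/(r+1)$, in either order. Every other coordinate vector has probability $1/(r+1)$.

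A reference basis reconstructs all but the least likely vector. For small $\eta$, every $W$ has $\phi(e_j)\ge1$ for some $j$, because its rank is at most $r$. Guess that $e_1$ is least likely exactly when $\phi(e_1)\ge1$. When this guess is wrong, $\mathbb E\phi$ exceeds the reference value by at least $2\tau/(r+1)$. The argument of Section D.5 with $D=1$ then proves (12), after decreasing the universal constant.

Finally, let $m\ge72r$. Stack $\mu=\lfloor m/m_0\rfloor$ copies of each observation and pad with zeros. The reconstruction error of any basis is at least the sum of the reconstruction errors of its $\mu$ row blocks. Equality holds for the stacked reference basis. Each block of a learner's output is itself a learner, so (12) applies to it. Since $\mu r\ge m/144$, some $\theta$ has expected excess error at least
$$cm\,g(T^2)\min\{1,\sqrt{r^3/n}\}.$$

If $\sigma<\infty$, then $g(T^2)=B$ for large $T$, and we take $A=mB$. If $\sigma=\infty$, all entries of the observations are $O(\gamma T^3)$, so $L(v)\le A:=4m\,g(T^2)$ for large $T$. This proves Theorem 2. ∎
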